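\documentclass[12pt,letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,indentfirst}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Generalized Dirichlet distributions on the ball:\\
a short proof of the limit theorems for projections}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Barthe, Gamboa, Lozada-Chang and Rouault proved a Poincar\'e--Borel lemma and a large deviations principle for the first $k$ coordinates of a $p$-generalized Dirichlet vector in the $N$-dimensional $\ell_p$ ball. They assume that $k$ and the parameters $a_1,\dots,a_k$ are fixed, and that $pb_j\sim N$ for $j\le k$. Under the same assumptions, we deduce both results from one two-sided bound on the density. The argument needs no change to independent coordinates, no estimate of Gamma functions and no theorem of large deviations theory. It also gives convergence in total variation, and the exact exponential rate for the probability of every Borel set.
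\end{abstract}

\section{Introduction}

This note is concerned with the first $k$ coordinates $X^{(k)}$ of a random point $X$ of the ball
\[
 \mathbb{B}_{N,p}=\Big\{x\in\mathbb{R}^N:\ \|x\|_p^p:=\sum_{i=1}^N|x_i|^p<1\Big\},
\]
when $k$ and $p\in[1,\infty)$ are fixed and $N$ is large. For the uniform distribution, $N^{1/p}X^{(k)}$ has asymptotically independent coordinates, with density proportional to $e^{-|y|^p/p}$. This is the Poincar\'e--Borel lemma. Versions in total variation for spheres, in which $k$ may grow with $N$, are due to Diaconis and Freedman \cite{DiF}, Rachev and R\"uschendorf \cite{RR}, and Naor and Romik \cite{NR}.

Barthe, Gamboa, Lozada-Chang and Rouault \cite{BGLR} placed the uniform distribution in a family with $2N$ parameters $a_j,b_j$, the $p$-generalized Dirichlet distributions. Their main asymptotic result has two parts (Theorems 3.2 and 3.4 of \cite{BGLR}). Suppose that, for $j\le k$, $a_j$ is fixed and $pb_j\sim N$. Then $N^{1/p}X^{(k)}$ converges in distribution to an explicit product measure, and $X^{(k)}$ satisfies a large deviations principle (LDP) with rate function
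\begin{equation}\label{rate}
 I(x)=-\frac1p\log\big(1-\|x\|_p^p\big),\qquad x\in\mathbb{B}_{k,p}.
\end{equation}
Following the treatment of moment spaces in \cite{CKS}, they pass to independent coordinates, prove limit theorems for each coordinate, and carry these back to the ball. The LDP for GEM weights had been obtained along the same lines (see Dawson and Feng \cite{DaF} and Feng \cite{Feng}).

We prove both parts directly on the ball. Up to normalization and a fixed homogeneous weight, the density of $X^{(k)}$ lies everywhere between $e^{-N_+I}$ and $e^{-N_-I}$, where $N_\pm\sim N$. The reason is simply that the partial sums of the $|x_i|^p$ increase. Each limit theorem follows from this bound in a few lines.

Working with the density is not a new idea. It is the method of \cite{DiF}, and it was used for large deviations by Johnston, Kabluchko and Prochno \cite{JKP} on the Euclidean sphere and by Kabluchko and Prochno \cite{KP} on Stiefel manifolds. Our estimate of integrals is the classical Laplace principle. In \cite{JKP,KP} the density is a power of a single function, whereas here it involves $k$ functions, with exponents that may be unbounded and of either sign. What we add is the bound that removes this difference, and the resulting common proof of the two theorems. The results of \cite{BGLR} on negative association and on moment spaces are not discussed.

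Section~\ref{sec:prob} gives the definitions and the density of $X^{(k)}$. The bound and the two theorems are proved in Section~\ref{sec:asym}. Section~\ref{sec:comp} compares the argument with the earlier ones.

\section{Probabilities on the simplex and on the ball}\label{sec:prob}

\subsection{Generalized Dirichlet distributions}

Let $a_j,b_j>0$ for $j=1,\dots,N$. The generalized Dirichlet distribution of Connor and Mosimann \cite{CM} is the law on $\{t\in(0,1)^N: t_1+\dots+t_N<1\}$ with density
\begin{equation}\label{GD}
 \prod_{j=1}^N\frac{t_j^{a_j-1}\,s_j^{b_j-1}}{B(a_j,b_j)\,s_{j-1}^{a_j+b_j-1}},
 \qquad s_j=1-t_1-\dots-t_j,\quad s_0=1,
\end{equation}
where $B$ is the Beta function. Let $\rho$ have this law, and let $\varepsilon_1,\dots,\varepsilon_N$ be independent uniform signs, independent of $\rho$. The law of
\[
 X=\big(\varepsilon_1\rho_1^{1/p},\dots,\varepsilon_N\rho_N^{1/p}\big)
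\]
is the \emph{$p$-generalized Dirichlet distribution} on $\mathbb{B}_{N,p}$ \cite[Definition 2.4]{BGLR}.

\subsection{The density of a projection}

Since $s_j=s_{j-1}-t_j$, the $j$-th factor of \eqref{GD} is, as a function of $t_j$, a Beta density rescaled to $(0,s_{j-1})$. Integrating successively in $t_N,\dots,t_{k+1}$ therefore deletes the last $N-k$ factors. Now substitute $t_j=|x_j|^p$, and write
\[
 r_j=1-|x_1|^p-\dots-|x_j|^p .
\]
We find that $X^{(k)}=(X_1,\dots,X_k)$ has a density on $\mathbb{B}_{k,p}$ proportional to $wf_N$, where
\begin{equation}\label{dens}
 w(x)=\prod_{j=1}^k|x_j|^{pa_j-1},\qquad
 f_N(x)=r_k^{\,b_k-1}\prod_{j=1}^{k-1}r_j^{\,b_j-b_{j+1}-a_{j+1}} .
\end{equation}
We set $f_N=0$ outside $\mathbb{B}_{k,p}$. The weight $w$ is homogeneous, locally integrable on $\mathbb{R}^k$ and positive almost everywhere. We shall not need the normalizing constant.

\section{Asymptotics for the projections}\label{sec:asym}

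Throughout this section $X$ is as above, $p\in[1,\infty)$ is fixed and $N\to\infty$. The assumption is that of \cite{BGLR}:
\begin{equation}\label{A}\tag{A}
 k\text{ and }a_1,\dots,a_k\text{ are fixed, and }\ pb_j=N+o(N)\ \text{ for }j=1,\dots,k.
\end{equation}
The parameters with index $j>k$ are arbitrary.

\subsection{Convergence in distribution}

\begin{theorem}\label{PB}
Under \eqref{A}, the law of $N^{1/p}X^{(k)}$ converges in total variation, and hence weakly, to the product law on $\mathbb{R}^k$ with density
\[
 \prod_{j=1}^k\frac{p^{1-a_j}}{2\Gamma(a_j)}\,|y_j|^{pa_j-1}e^{-|y_j|^p/p}.
\]
\end{theorem}

This theorem and the next one rest on the following bound, in which $I$ is the function \eqref{rate}.

\begin{lemma}\label{key}
Under \eqref{A}, there are numbers $N_\pm=N+o(N)$ such that
\begin{equation}\label{sandwich}
 e^{-N_+I(x)}\le f_N(x)\le e^{-N_-I(x)}\qquad\text{for all }x\in\mathbb{B}_{k,p}.
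\end{equation}
\end{lemma}

\begin{proof}
By \eqref{dens} and \eqref{A}, we have $f_N=r_k^{N/p}\prod_{j=1}^k r_j^{d_j}$ with exponents $d_j=o(N)$ that do not depend on $x$. Since $0<r_k\le r_j\le1$,
\[
 r_k^{|d_j|}\le r_j^{d_j}\le r_k^{-|d_j|}.
\]
As $r_k=e^{-pI}$, we may take $N_\pm=N\pm p\sum_{j=1}^k|d_j|$.
\end{proof}

From now on $N$ is so large that $N_-\ge N/2$.

\begin{proof}[Proof of Theorem \ref{PB}]
Since $w$ is homogeneous, the density of $N^{1/p}X^{(k)}$ is proportional to $g_N(y)=w(y)f_N(N^{-1/p}y)$. For $N>\|y\|_p^p$, the quantity
\[
 N\,I(N^{-1/p}y)=-\frac Np\log\Big(1-\frac{\|y\|_p^p}{N}\Big)
\]
is at least $\|y\|_p^p/p$, and it tends to this value. So \eqref{sandwich} gives, almost everywhere on $\mathbb{R}^k$,
\[
 g_N(y)\longrightarrow g(y):=w(y)e^{-\|y\|_p^p/p}
 \qquad\text{and}\qquad
 0\le g_N(y)\le w(y)e^{-\|y\|_p^p/(2p)} .
\]
By dominated convergence $g_N\to g$ in $L^1(\mathbb{R}^k)$, and therefore $g_N/\!\int g_N\to g/\!\int g$ in $L^1(\mathbb{R}^k)$. The limit is the stated density, because $\int_{\mathbb{R}}|u|^{pa-1}e^{-|u|^p/p}\,du=2p^{a-1}\Gamma(a)$.
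\end{proof}

\subsection{Large deviations}

A sequence $(Y_N)$ satisfies the LDP at speed $N$ with good rate function $I$ if the sets $\{I\le u\}$, $u\ge0$, are compact and
\[
 \limsup_N\frac1N\log\mathbb{P}(Y_N\in F)\le-\inf_FI,\qquad
 \liminf_N\frac1N\log\mathbb{P}(Y_N\in G)\ge-\inf_GI
\]
for all closed $F$ and open $G$ (see \cite{DZ}). Essential infima below refer to Lebesgue measure, and equal $+\infty$ over a null set.

\begin{theorem}\label{LD}
Under \eqref{A}, for every Borel set $E\subset\mathbb{B}_{k,p}$,
\begin{equation}\label{exact}
 \lim_{N\to\infty}\frac1N\log\mathbb{P}\big(X^{(k)}\in E\big)=-\essinf_E I .
\end{equation}
In particular, $(X^{(k)})$ satisfies the LDP on $\mathbb{B}_{k,p}$ at speed $N$ with good rate function $I(x)=-\frac1p\log(1-\|x\|_p^p)$.
\end{theorem}

\begin{proof}
If $E$ is null, both sides of \eqref{exact} are $-\infty$. Otherwise let $m=\essinf_EI<\infty$ and take $u>m$. By \eqref{sandwich},
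\begin{equation}\label{laplace}
 e^{-N_+u}\int_{E\cap\{I<u\}}w\ \le\ \int_E wf_N\ \le\ e^{-N_-m}\int_E w .
\end{equation}
The two outer integrals are positive, finite and independent of $N$. Letting $N\to\infty$ and then $u\downarrow m$, we get $\frac1N\log\int_Ewf_N\to-m$. For $E=\mathbb{B}_{k,p}$ this limit is $0$, since $I$ is continuous and nonnegative and $I(0)=0$. As
\[
 \mathbb{P}\big(X^{(k)}\in E\big)=\int_Ewf_N\Big/\int_{\mathbb{B}_{k,p}}wf_N ,
\]
this proves \eqref{exact}.

We always have $\essinf_EI\ge\inf_EI$, with equality for open $E$ by continuity of $I$. This gives the two bounds of the LDP. Finally, $\{I\le u\}=\{x:\|x\|_p^p\le1-e^{-pu}\}$ is compact.
\end{proof}

Intersecting sets with the open ball, we obtain the same LDP on $\mathbb{R}^k$, with $I=+\infty$ outside $\mathbb{B}_{k,p}$.

\subsection{Examples and varying parameters}

The uniform distribution on $\mathbb{B}_{N,p}$ corresponds to $a_j=1/p$ and $b_j=1+(N-j)/p$. If $p=1$, $a_j=1-\alpha$ and $b_j=N+j\alpha$ with $0\le\alpha<1$ fixed, then $|X_1|,\dots,|X_k|$ are the first $k$ weights of the GEM$(\alpha,N)$ distribution. Assumption \eqref{A} holds in both cases.

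One may also let $a_1,\dots,a_k$ depend on $N$, within a fixed interval $[c,C]\subset(0,\infty)$, keeping the rest of \eqref{A}. Lemma~\ref{key} is unchanged. Theorem~\ref{LD} still holds: in \eqref{laplace}, replace $w$ by $\prod_j|x_j|^{pC-1}$ on the left and by $\prod_j|x_j|^{pc-1}$ on the right. If the $a_j$ converge, Theorem~\ref{PB} holds with their limits, the domination coming from $w(y)\le\prod_j(|y_j|^{pc-1}+|y_j|^{pC-1})$.

\section{The earlier proofs revisited}\label{sec:comp}

\paragraph{Independent coordinates.}
The proof of the LDP in \cite{BGLR} has the following steps.
\begin{enumerate}
\item The canonical coordinates $X_j(1-\|X^{(j-1)}\|_p^p)^{-1/p}$ are identified as independent signed roots of Beta variables (Proposition 2.5).
\item Each Beta variable is written in terms of two independent Gamma variables, and an LDP is invoked for each of the two.
\item The product rule for LDPs, the contraction principle and a minimization give the LDP for the Beta variable (Lemma 3.6).
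\item Signs and roots are restored and the product rule is applied again (Proposition 3.5).
\item A last contraction leads back to the ball.
\end{enumerate}
Convergence in distribution is proved separately, by the Gamma representation, the law of large numbers and a comparison of the two systems of coordinates. For GEM weights, a direct computation replaces steps 2 and 3 (\cite[Lemma 3.1]{DaF}, \cite[Lemma 2.1]{Feng}), but the product rule and the contraction remain \cite[Theorem 2.2]{Feng}.

Lemma~\ref{key} and the inequality \eqref{laplace} take the place of all five steps, and the same lemma gives the Poincar\'e--Borel limit. The product form of \eqref{GD}, which is the source of the independence in step 1, serves here only to write down \eqref{dens}. Both proofs apply to any densities proportional to $wf_N$ with $f_N$ satisfying \eqref{sandwich}, whether or not the canonical coordinates are independent.

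\paragraph{Explicit densities.}
The closest argument is the proof of Proposition 3.4 in \cite{JKP}. It concerns the ordered coordinates of a uniform point of the Euclidean sphere, and starts from a density of the form \eqref{dens} with $w=1$ and only the factor in $r_k$. It estimates the probabilities of small balls, controls the normalizing constant by asymptotics of the Gamma function, and concludes by compactness and the criterion for a weak LDP on a base of the topology. For a fixed projection, \eqref{laplace} handles all Borel sets at once. The normalizing constant is then just the case of the whole ball.

For general parameters, the factors in $r_1,\dots,r_{k-1}$ cannot be put into the weight. Take for instance $k=2$ and $b_j=N/p+(-1)^j\sqrt N$, with $N$ large. The extra factor is $r_1^{-2\sqrt N-a_2}$, which is not even integrable against $w$ on the ball. Lemma~\ref{key} absorbs it into the exponent of $r_k$ instead. The bound holds up to the boundary, so neither a truncation nor a proof of exponential tightness is needed.

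\end{document}
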